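# Bregman Projections onto the Permutahedron for Tame Divergences, with Doubly Logarithmic Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $c\in\mathbb R^n$ have $d$ distinct entries and range $D$. Lim and Wright (2016) approximate a general uniformly separable Bregman projection onto the permutahedron $\mathcal{PH}(c)$ at a cost of $O(n\log d)$ per bit of dual accuracy. We give an always-correct randomized algorithm that finds a feasible point within $\ell_1$-distance $\epsilon\le D$ of the projection in expected time
$$O\big(n\log d+n\log(2+\log_n(D/\epsilon))\big).$$
Real arithmetic and evaluations of the mirror map and its inverse have unit cost. The divergence must be *tame*. This is a scale-invariant third-derivative condition that allows singularities and covers the Tsallis, Itakura–Saito, logistic, Hellinger and $\ell_p$ divergences. For arbitrary uniformly separable divergences and $d\le n/\log^3n$, we obtain expected time $O(n\log d+n\log(D/\epsilon)/\log(2n/d))$. Both bounds are optimal among always-correct algorithms when $\epsilon\le Dn^{-C}$, for an absolute constant $C$.

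## 1 Introduction

The permutahedron $\mathcal{PH}(c)$ is the polytope whose vertices are the rearrangements of $c$. Bregman projections onto it are used in online learning of rankings (Suehiro et al., 2012), in differentiable sorting (Blondel et al., 2020) and, for $c=(1,0,\dots,0)$, in mirror descent on the simplex. The Euclidean and relative entropy projections can be computed exactly. For most other divergences one approximates, and this paper studies the cost of that accuracy.

**Prior work.** The closest work is that of Lim and Wright (2016), who reduce the projection to isotonic optimization. Their algorithm `MergeAndPool` takes $O(n\log d)$ time when pooled subproblems can be solved incrementally. In general it takes $O(n\log d\,\log(U/\epsilon))$ time to find the dual solution within $\epsilon$, given an interval of width $U$ containing its entries.

Sorting followed by the algorithm of Ahuja and Orlin (2001) takes $O(n\log n+n\log(U/\epsilon))$ time. Krichene et al. (2015) use bisection on the simplex, in $O(n\log(1/\epsilon))$ time. Methods for nested resource allocation (Hochbaum, 1994; Vidal et al., 2019) need only function values and are also linear in $\log(1/\epsilon)$. All of these bounds charge at least one pass over the data per bit.

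**Contributions.** Put $K=2+\log_n(D/\epsilon)$. We prove the following bounds for $\ell_1$-error $\epsilon\le D$. The first is the main result.

| Divergence | Time | Algorithm | Theorem |
|---|---|---|---|
| tame | $O(n\log d+n\log K)$ | Las Vegas | 6.4 |
| tame | $O(n\log d+n\log\log(nD/\epsilon))$ | deterministic | 6.4 |
| arbitrary, $d\le n/\log^3n$ | $O\big(n\log d+n\frac{\log(D/\epsilon)}{\log(2n/d)}\big)$ | Las Vegas | 5.3 |

For tame divergences, accuracy $Dn^{-\mathrm{poly}(d)}$ therefore costs $O(n\log d)$, the same as an exact Euclidean projection. No bound depends on $U$, on the point being projected, or on a condition number. Theorem 7.1 shows that the first and third bounds are optimal among Las Vegas algorithms for $\epsilon\le Dn^{-C}$. We measure error in the projection itself, and Section 2 relates this to dual error.

**Origins of the techniques.** The isotonic dual and the partial sort come from Lim and Wright. Splitting an isotonic problem at a threshold is classical (Ahuja and Orlin, 2001; Hochbaum and Queyranne, 2003), as is weighted-median search in sorted lists (Frederickson and Johnson, 1982). Sampling to narrow a search goes back at least to Floyd and Rivest (1975). Hannah et al. (2018) gain $\log(n/\kappa)$ bits per pass on finite sums with condition number $\kappa\ll n$. Renegar (1987) and Ye (1994) combine search with Newton's method to obtain doubly logarithmic bounds for a single equation.

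Our problem has many coupled equations, and any of its $n$ coordinates may lie arbitrarily close to a kink or a singularity. We show that a short search leaves all but a small fraction of the coordinates smooth or negligible. The smooth ones are then linearized, and the exceptions are few enough to be left to the algorithm for arbitrary divergences. Proofs are in the appendices.

## 2 Preliminaries

Logarithms are binary unless a base is shown. The vector $c$ is nonincreasing, with distinct values $v_1>\dots>v_d$, where $d\ge2$, and $D=v_1-v_d$. The function $\phi$ is strictly convex and differentiable on an open interval containing $(v_d,v_1)$ and the entries of $z\in\mathbb R^n$. At $v_d$ and $v_1$ we define $\phi$ and $\phi'$ by their limits, which may be infinite. With $\theta_i=\phi'(z_i)$, the Bregman projection of $z$ is
$$x^*=\arg\min_{x\in\mathcal{PH}(c)}f(x),\qquad f(x)=\sum_i\big(\phi(x_i)-\theta_ix_i\big).$$
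Let $\psi(t)$ minimize $\phi(x)-tx$ over $[v_d,v_1]$. This is the inverse of $\phi'$ clipped to that interval, so it is continuous and nondecreasing.

We use the theorem of Rado (1952): $x\in\mathcal{PH}(c)$ if and only if $\sum x_i=\sum c_i$ and any $k$ entries of $x$ sum to at most $c_1+\dots+c_k$.

Algorithms run on a real RAM with $+,-,\times,/$ and comparisons. Evaluating $\phi'$ or $\psi$, as in Lim and Wright's method, takes one step. So does drawing a uniform random number from $[0,1]$. A *Las Vegas* algorithm is correct whenever it halts, and we bound its expected time.

**Definition 2.1.** For $0<\epsilon\le D$, an *$\epsilon$-projection* is a point $\hat x\in\mathcal{PH}(c)$ with $\|\hat x-x^*\|_1\le\epsilon$.

**Definition 2.2.** Let $M\ge1$ be an integer, and let $S\subset[v_d,v_1]$ be a finite set containing both endpoints. We call $\phi$ *$(M,S)$-tame* if, on $(v_d,v_1)\setminus S$, it is $C^3$ with $\phi''>0$ and
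$$|\phi'''(x)|\le \frac{M\,\phi''(x)}{\operatorname{dist}(x,S)}.$$
Algorithms for tame divergences are given $M$ and $S$. Their hidden constants depend only on $M$ and $|S|$.

If $\phi''\propto|x|^{p-2}$, any integer $M\ge\max(1,|p-2|)$ works, with $0$ added to $S$ when it lies in the range. This covers the Itakura–Saito, relative entropy, Tsallis and $\ell_p$ divergences. The logistic divergence, with $\phi''=1/(x(1-x))$, has $M=1$. The Hellinger divergence, with $\phi''=(1-x^2)^{-3/2}$, has $M=2$.

**Dual accuracy.** Lim and Wright's dual solution is $y_i^*=\phi'(x_i^*)-\theta_i$. Passing between primal and dual error in either direction requires a modulus of continuity. Suppose that $|\phi'(x)-\phi'(x')|\le W(|x-x'|/D)^\alpha$ on $[v_d,v_1]$ for a fixed $\alpha>0$. Then our upper bounds hold for dual error $\epsilon\le W$, with $W$ in place of $D$.

**Signed permutahedra.** Let $c\ge0$, and let $\phi$ be even and differentiable on $\mathbb R$. The projection onto the signed permutahedron has entries $\operatorname{sgn}(z_i)\min(|z_i|,x_i^*)$, where $x^*$ is the projection of $|z|$ onto $\mathcal{PH}(c)$ (Lim and Wright, 2016, Lemma 3.2 and Theorem 3.3). Replacing $x^*$ by an $\epsilon$-projection gives a feasible point with error at most $\epsilon$, so our upper bounds carry over.

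## 3 Reduction to Isotonic Optimization

Partition the coordinates into groups $B_1,\dots,B_d$, where $|B_j|$ is the multiplicity of $v_j$ and earlier groups hold the larger $\theta_i$. This takes $O(n\log d)$ time (Lim and Wright, 2016, Lemma 5.7).

We use one variable for each of the $m=d-1$ boundaries between groups. Variable $j$ owns the *terms*
$$g_i^-(t)=\min\{\psi(\theta_i+t)-v_j,0\}\quad(i\in B_j),\qquad g_i^+(t)=\max\{\psi(\theta_i+t)-v_{j+1},0\}\quad(i\in B_{j+1}),$$
and $G_j$ denotes their sum. There are at most $2n$ terms, and their variations add up to at most $nD$. Set
$$\ell=\phi'\Big(v_d+\frac{v_{d-1}-v_d}{n+1}\Big)-\max_i\theta_i,\qquad u=\phi'\Big(v_1-\frac{v_1-v_2}{n+1}\Big)-\min_i\theta_i .$$
The dual problem is
$$\min\ \sum_{j=1}^m\int_\ell^{\gamma_j}G_j(t)\,dt\quad\text{subject to}\quad \ell\le\gamma_1\le\dots\le\gamma_m\le u. \tag{1}$$
For $i\in B_j$, put $x_i(\gamma)=v_j+g_i^+(\gamma_{j-1})+g_i^-(\gamma_j)$, omitting terms that do not exist.

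**Lemma 3.1.** *If $\gamma$ solves (1), then $x(\gamma)=x^*$.*

We will solve other problems of the form (1) along the way. An *instance* consists of an interval $[\ell,u]$ and functions $G_1,\dots,G_m$, each a sum of one or more continuous nondecreasing terms. We write $N$ for the total number of terms. In $O(1)$ time, one must be able to evaluate a term, and to find a point where it takes a given value strictly between its end values. For the terms above, $\psi$ and $\phi'$ provide these two operations.

**Definition 3.2.** A *run* of a nondecreasing vector in $[\ell,u]^m$ is a maximal interval of indices on which it is constant.

- Such a vector $a$ is *lower* if $\sum_{j\in P}G_j(a_j)\le0$ for every prefix $P$ of every run with value above $\ell$.
- Such a vector $b$ is *upper* if $\sum_{j\in P}G_j(b_j)\ge0$ for every suffix $P$ of every run with value below $u$.

A *bracket* is a pair $a\le b$ with $a$ lower and $b$ upper. Its *mass* is $\sum_j(G_j(b_j)-G_j(a_j))$, and its *width* is $\max_j(b_j-a_j)$.

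The constant vectors $\ell$ and $u$ form the *trivial bracket*, whose mass is the mass of the instance. A solution of (1) is both lower and upper, because the prefixes in the definition can be moved down and the suffixes can be moved up. A proposed bracket can be checked in $O(N)$ time.

**Lemma 3.3.** *Let $\alpha$ be lower for $G$ and let $\beta$ be upper for $\tilde G$, on the same interval. For $w\ge0$ and $J=\{j:\alpha_j>\beta_j+w\}$,*
$$\sum_{j\in J}G_j(\alpha_j)\le0\le\sum_{j\in J}\tilde G_j(\beta_j).$$

**Lemma 3.4.** *A bracket of mass at most $\eta=\epsilon/(2n^2)$ for the projection instance yields an $\epsilon$-projection in $O(n)$ time.*

## 4 Refining Brackets

### 4.1 Splitting

A *block* is a range of variables $[p,q]$ together with an interval $[\ell',u']$. Each block is itself an instance. Initially the whole instance is one block.

To *split* a block at $t\in(\ell',u')$, choose $k\in[p-1,q]$ maximizing $\sum_{j=p}^kG_j(t)$. Replace the block by $[p,k]$ with interval $[\ell',t]$ and $[k+1,q]$ with interval $[t,u']$, and discard an empty range. This takes time linear in the number of terms of the block.

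**Lemma 4.1.** *After any sequence of splits, concatenating brackets of the blocks gives a bracket of the original instance.*

**Lemma 4.2.** *For an instance of mass $R$, a deterministic procedure `Bisect` finds a bracket of mass at most $\mu$ in $O(N\log(2+mR/\mu))$ time.*

### 4.2 Replacing an Instance by a Model

Let $(a,b)$ be a bracket for $G$. Let $\hat G$ be another instance on the same interval, and let $E_1,\dots,E_m>0$. The operation `Refine`, with tolerance $\mu$, has two steps.

1. Find brackets $(\alpha,\alpha')$ for $\hat G+E$ and $(\beta',\beta)$ for $\hat G-E$, each of mass at most $\mu$.
2. Clip $\alpha_j$ and $\beta_j$ to $[a_j,b_j]$, and return the resulting pair $(a',b')$.

**Lemma 4.3.** *Suppose that $|\hat G_j-G_j|\le E_j$ on $[a_j,b_j]$ for all $j$.*

*(i) The pair $(a',b')$ is a bracket for $G$.*

*(ii) Its mass is at most $2\mu+4\sum_jE_j$.*

*(iii) Suppose also that, for every $j$, all difference quotients of $\hat G_j$ are at least $\sigma_j>0$ and $E_j\le\sigma_jw$. Then its width is at most $2w+2\mu/\min_j\sigma_j$.*

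The model need not pool the same variables as the true problem. For this reason we need no strict complementarity assumption.

## 5 The `SampleAndSplit` Algorithm for General Divergences

Let $A=\sum_eg_e$ be a sum of terms, and fix an interval $[a,b]$ and an integer $k\ge2$. Put $\Delta_e=g_e(b)-g_e(a)$ and $R=\sum_e\Delta_e$. Draw $s=k^2\lceil\log(4km)\rceil$ terms $e_1,\dots,e_s$ independently, with probabilities $\Delta_e/R$. The *$k$-sample* of $A$ is
$$\hat A(t)=A(a)+\frac Rs\sum_{l=1}^s\frac{g_{e_l}(t)-g_{e_l}(a)}{\Delta_{e_l}}\qquad(a\le t\le b),$$
extended by constants outside $[a,b]$. If $R=0$, it is the constant $A(a)$.

**Lemma 5.1.** *With probability at least $1-1/(2m)$, we have $|\hat A-A|\le2R/k$ throughout $[a,b]$.*

> **Algorithm 1: `SampleAndSplit`**
>
> **Input:** an instance, a target mass $\mu$, an integer $k\ge28$.
>
> Start from the trivial bracket. While the current bracket $(a,b)$ has mass $R>\mu$:
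>
> 1. Let $\hat G_j$ be a $k$-sample of $G_j$ on $[a_j,b_j]$.
> 2. Set $E_j=2(G_j(b_j)-G_j(a_j))/k+R/(km)$.
> 3. Run `Refine` with tolerance $R/k$, using `Bisect`.
> 4. Adopt the result if it is a bracket of mass at most $14R/k$.

**Proposition 5.2.** *On an instance of mass $R$, Algorithm 1 returns a bracket of mass at most $\mu$ in expected time*
$$O\Big(\big(N+mk^2\log^2(kN)\big)\Big(1+\frac{\log(2+R/\mu)}{\log k}\Big)\Big).$$

**Theorem 5.3.** *For every $\phi$ as in Section 2 and $d\le n/\log^3n$, a Las Vegas algorithm finds an $\epsilon$-projection in expected time*
$$O\Big(n\log d+n\,\frac{\log(D/\epsilon)}{\log(2n/d)}\Big).$$

For larger $d$, `Bisect` gives this bound without the denominator, which is then $O(\log\log n)$. We do not close that gap. It does not arise for tame divergences.

## 6 The `LocateAndLinearize` Algorithm for Tame Divergences

Fix an integer $\lambda\ge2$, and put
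$$\Lambda=M\lambda^{M+1},\qquad \eta'=\frac{\eta}{20n},\qquad L=2^H-1,$$
where $H$ is the least positive integer with $\lambda^{1-L}\le\eta'/(2nD)$. Then $L=O(1+\log_\lambda(nD/\epsilon))$. Repeated squaring finds $H$ in $O(H)$ steps.

### 6.1 Locating Most of the Coordinates

For consecutive points $s<s'$ of $S$, let $\rho=(s'-s)/2$ and form two lists of *knots*,
$$s+\rho\lambda^{-l}\quad\text{and}\quad s'-\rho\lambda^{-l}\qquad(0\le l<L).$$
The knots cut $[v_d,v_1]$ into closed cells. A cell that meets $S$ has length at most $D\lambda^{1-L}\le\eta'$. In any other cell, the distance to $S$ runs monotonically over an interval $[\rho',\lambda\rho']$.

The *critical points* of a term of coordinate $i\in B_j$ are the numbers $\phi'(\xi)-\theta_i$, where $\xi$ is a knot or, if $1<j<d$, $\xi=v_j$. They form $O(1)$ sorted lists, which we never write out.

**Lemma 6.1.** *In $O(n\log(dL))$ time one can split the projection instance into blocks and mark at most $n/(dL^2)$ terms as exceptional, so that no other term has a critical point in the interior of its block's interval.*

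For an unmarked term, $\psi(\theta_i+\cdot)$ maps the block's interval into one cell, and the term is either zero throughout or equal to $\psi(\theta_i+\cdot)$ minus a constant. We call the term *negligible* if it is zero or the cell meets $S$. Otherwise it is *regular*.

Consider a block with interval $[\ell',u']$ of length $h$. For each of its variables $j$:

- let $A_j(t)$ be $\eta'(t-\ell')/h$ plus the regular terms of $j$;
- let $X_j(t)$ be the sum of the exceptional terms of $j$, plus the values at $\ell'$ of its negligible terms;
- let $N_j$ be the number of terms of $j$.

The two *reduced instances* of the block have the functions $A_j+X_j\pm(N_j+1)\eta'$.

**Lemma 6.2.** *Brackets of mass at most $\eta'$ for all reduced instances yield, in $O(n)$ time, a bracket of mass at most $\eta$ for the projection instance. Moreover, with $R_j=A_j(u')-A_j(\ell')$ and $\sigma_j=R_j/(\Lambda h)$,*
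$$\frac{\eta'}{\Lambda h}\le\sigma_j\le A_j'\le\Lambda^2\sigma_j,\qquad |A_j''|\le\frac{\Lambda^3\sigma_j}{h}. \tag{2}$$
*Every $k$-sample of $A_j$ on $[\ell',u']$ also has derivative at least $\sigma_j$ there.*

### 6.2 Quadratic Convergence

We apply `Refine` to a reduced instance in two ways. In both, the model changes only the functions $A_j$, so the exceptional terms are kept exactly.

- A *sampling step* starts from the trivial bracket. It replaces $A_j$ by a $k$-sample with $k=8\Lambda^5$, and uses $E_j=2R_j/k$ and $\mu=\eta'\Lambda^{-5}/4$.
- A *chord step* with parameter $\delta\in(0,1]$ starts from a bracket $(a,b)$ of width at most $\delta h$. For each $j$ it chooses a subinterval of $[\ell',u']$ of length $\delta h$ containing $[a_j,b_j]$, and replaces $A_j$ by the line interpolating it at the two ends. It uses $E_j=\Lambda^3\sigma_j\delta^2h/8$ and $\mu=\eta'\delta^2/4$.

**Lemma 6.3.** *With probability at least $1/2$, a sampling step returns a bracket of width at most $\Lambda^{-4}h$. A chord step always returns a bracket of width at most $\Lambda^3\delta^2h$ and mass at most $\eta'/2+\Lambda^2\delta^2nD$.*

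> **Algorithm 2: `LocateAndLinearize`**
>
> **Input:** $z$, $c$, $\epsilon$, an $(M,S)$-tame $\phi$, and $\lambda$.
>
> 1. Form the groups $B_j$ and apply Lemma 6.1.
> 2. For each reduced instance:
>    - (a) find a bracket of width at most $\Lambda^{-4}h$, either by midpoint splits or by repeating the sampling step until its result passes a check;
>    - (b) for $r=0,\dots,H-1$, perform a chord step with $\delta_r=\Lambda^{-3-2^r}$.
> 3. Apply Lemmas 6.2 and 3.4.

**Theorem 6.4 (Main theorem).** *Let $\phi$ be $(M,S)$-tame. For all $2\le d\le n$ and $0<\epsilon\le D$, a Las Vegas algorithm finds an $\epsilon$-projection in expected time*
$$O\big(n\log d+n\log(2+\log_n(D/\epsilon))\big).$$
*A deterministic algorithm finds one in time $O(n\log d+n\log\log(nD/\epsilon))$. The constants depend only on $M$ and $|S|$.*

## 7 Lower Bounds

For the query bounds we allow a stronger oracle than our algorithms use. One query returns the value and all derivatives of $\phi$, or of its conjugate $\phi^*$, at a chosen point.

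**Theorem 7.1.** *There is an absolute constant $C$ with the following property. For all $2\le d\le n$, there is a vector $c$ with $d$ distinct entries such that, whenever $\epsilon\le Dn^{-C}$:*

*(a) Suppose an algorithm finds an $\epsilon$-projection with probability at least $2/3$ for every $C^\infty$ function $\phi$ with $1/2\le\phi''\le2$. Then it makes $\Omega(n\log(D/\epsilon)/\log(2n/d))$ expected queries on some such input.*

*(b) If $\phi$ is also promised to be $(1,\{v_d,v_1\})$-tame, then $\Omega(n\log K)$ expected queries are still needed.*

*(c) For $\phi(x)=x^2/2$, every Las Vegas algorithm needs $\Omega(n\log d)$ expected time on some $z$.*

In this range of $\epsilon$, parts (b) and (c) match the randomized bound of Theorem 6.4, and parts (a) and (c) match Theorem 5.3. Part (a) also shows that a bounded condition number cannot replace tameness in Theorem 6.4.

## A Derivation of the Dual Problem (1)

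We prove Lemma 3.1. Put $\zeta=(v_{d-1}-v_d)/(n+1)$. At $\ell$, each term $g_i^-$ is at most $-n\zeta$ and each term $g_i^+$ is at most $\zeta$. Hence $G_j(\ell)<0$. Symmetrically $G_j(u)>0$, so $\ell<u$.

A solution $\gamma$ is both lower and upper, so it has no run at $\ell$ or at $u$. On each run, therefore, the numbers $G_j(\gamma_j)$ have sum zero and nonpositive prefix sums.

For the analysis, number the coordinates group by group so that $\theta$ is nonincreasing. Let $Q\supseteq\mathcal{PH}(c)$ be the set of $x'\in[v_d,v_1]^n$ with $\sum_{i\le k}(x_i'-c_i)\le0$ for all $k$, with equality for $k=n$. The point $x=x(\gamma)$ has the correct total. For $k\in B_j$, the signs of the terms give
$$\sum_{i\le k}(x_i-c_i)\le\sum_{l<j}G_l(\gamma_l)\le0.$$

Set $\gamma_0=-\infty$ and $\gamma_d=+\infty$. For $i\in B_j$, let $y_i$ be $\phi'(v_j)-\theta_i$ clipped to $[\gamma_{j-1},\gamma_j]$. The vector $y$ is finite and nondecreasing. Monotonicity of $\psi$ gives $x_i=\psi(\theta_i+y_i)$, so $x\in Q$.

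If a term of coordinate $i$ is nonzero at $\gamma$, then $y_i$ equals the value of the variable that owns the term. Summing run by run,
$$\langle y,x-c\rangle=\sum_j\gamma_jG_j(\gamma_j)=0.$$
For $x'\in Q$, the definition of $\psi$ and summation by parts now give
$$f(x')-f(x)\ge\langle y,x'-x\rangle=\langle y,x'-c\rangle\ge0.$$
Thus $x$ minimizes $f$ over $Q$.

Suppose that $x_k<x_{k+1}$. The $k$th prefix inequality is then strict, since equality would imply $x_k\ge c_k\ge c_{k+1}\ge x_{k+1}$. So moving a small amount from $x_{k+1}$ to $x_k$ stays in $Q$. This move decreases $f$, by strict convexity and $\theta_k\ge\theta_{k+1}$, which is a contradiction. Hence $x$ is nonincreasing. By Rado's theorem it lies in $\mathcal{PH}(c)$, and so $x=x^*$. □

## B Deferred Proofs

### B.1 Proofs for Section 3

**Proof of Lemma 3.3.** The set $J$ meets each run of $\alpha$ in a prefix and each run of $\beta$ in a suffix. On $J$ we have $\alpha_j>\ell$ and $\beta_j<u$. Add the inequalities of Definition 3.2. □

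**Proof of Lemma 3.4.** Let $(a,b)$ be the bracket and let $\gamma$ solve (1). Lemma 3.3 and monotonicity show that $G_j(a_j)=G_j(\gamma_j)$ whenever $a_j>\gamma_j$. With the symmetric statement for $b$, this gives $G_j(a_j)\le G_j(\gamma_j)\le G_j(b_j)$ for all $j$. The terms of one variable all move in the same direction, so
$$\|x(a)-x^*\|_1\le\sum_j|G_j(\gamma_j)-G_j(a_j)|\le\eta.$$

Add a constant to the entries of $x(a)$ to obtain $\tilde x$ with the same sum as $c$. Then $\|\tilde x-x^*\|_1\le2\eta$. Since $\tilde x-x^*$ sums to zero, each of its subset sums is at most $\eta$.

Let $\bar c$ be the mean of $c$. For $0<k<n$,
$$\sum_{i\le k}c_i-k\bar c=\frac1n\sum_{i\le k<l}(c_i-c_l)\ge\frac Dn.$$
Put $\tau=n\eta/D\le1$. By Rado's theorem, $\hat x=(1-\tau)\tilde x+\tau\bar c\mathbf 1$ lies in $\mathcal{PH}(c)$. Its error is at most $2\eta+\tau nD=(2+n^2)\eta\le\epsilon$. □

### B.2 Proofs for Section 4

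**Proof of Lemma 4.1.** Every block satisfies two invariants. The prefix sums of $G_j(\ell')$ are nonpositive unless $\ell'=\ell$, and the suffix sums of $G_j(u')$ are nonnegative unless $u'=u$. In a split, each child inherits one invariant and obtains the other from the maximality of $k$.

Take a lower vector of a block and one of its runs with value above $\ell$. The prefix sums on this run are nonpositive. This holds by definition if the value exceeds $\ell'$, and by the invariant otherwise.

The intervals of the blocks are ordered, so the concatenation of their lower vectors is nondecreasing. Each of its runs above $\ell$ is a concatenation of runs of the kind just considered. Hence it is lower. The argument for upper vectors is symmetric. □

**Proof of Lemma 4.2.** Consider a block of positive mass. For each term with variation $\Delta_e>0$ on its interval, find a point $t_e$ where the term equals the average of its end values. Split at a median $t$ of the $t_e$ with weights $\Delta_e$, which can be found in linear time.

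Terms with $t_e\le t$ carry at least half of the mass, and each contributes at most $\Delta_e/2$ to the right child. The right child therefore has at most $3/4$ of the mass, and by symmetry so does the left child.

A round that splits all blocks of positive mass costs $O(N)$. After $O(\log(2+mR/\mu))$ rounds, each of the at most $m$ blocks has mass at most $\mu/m$. Concatenate their trivial brackets. □

**Proof of Lemma 4.3.** (i) For a nondecreasing vector $a$ and $t\in(\ell,u]$, let $p_a$ be the first index with $a_j\ge t$, or $m+1$ if there is none. Then $a$ is lower if and only if
$$\sum_{j=p_a}^kG_j(t)\le0\qquad\text{for all } t\in(\ell,u]\text{ and } k\ge p_a. \tag{3}$$
For necessity, note that $[p_a,k]$ consists of whole runs followed by a prefix, and that $G_j(t)\le G_j(a_j)$ there. For sufficiency, take $t$ to be the value of a run.

We verify (3) for $a'$. Fix $t$, and write $G^+=\hat G+E$ and
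$$p=p_{a'}=\min\{p_a,\max\{p_\alpha,p_b\}\}.$$
Sums starting at $p_a$ are nonpositive, so it suffices to treat $p\le k<p_a$. In that case $p=\max\{p_\alpha,p_b\}$.

For $p\le j\le k$ we have $a_j<t\le b_j$, so $G_j(t)\le G_j^+(t)$.

If the range $p_\alpha\le j<p$ is nonempty, then $p=p_b$. On this range $b_j<t$, so $G_j^+(t)\ge G_j^+(b_j)\ge G_j(b_j)$. The range is a suffix of a run of $b$ followed by whole runs, all with values below $u$. Its sum of $G_j(b_j)$ is therefore nonnegative. Consequently
$$\sum_{j=p}^kG_j(t)\le\sum_{j=p_\alpha}^kG_j^+(t)\le0,$$
where the last step is (3) for $\alpha$. Thus $a'$ is lower, and symmetrically $b'$ is upper.

For $J=\{j:\alpha_j>\beta_j\}$, Lemma 3.3 gives $\sum_J(\hat G_j(\alpha_j)-\hat G_j(\beta_j)+2E_j)\le0$. Every summand is positive, so $J$ is empty. Hence $\alpha\le\beta$ and $a'\le b'$.

(ii) Apply Lemma 3.3 with $J=\{j:\beta_j'>\alpha_j'\}$, and use monotonicity outside $J$. This gives
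$$\sum_j\big(\hat G_j(\beta_j')-\hat G_j(\alpha_j')\big)\le2\sum_jE_j.$$
Adding the masses of the two model brackets,
$$\sum_j\big(\hat G_j(\beta_j)-\hat G_j(\alpha_j)\big)\le2\mu+2\sum_jE_j.$$
If $a_j'<b_j'$, then $[a_j',b_j']\subseteq[\alpha_j,\beta_j]\cap[a_j,b_j]$. So for every $j$ we have $G_j(b_j')-G_j(a_j')\le\hat G_j(\beta_j)-\hat G_j(\alpha_j)+2E_j$. Summing proves (ii).

(iii) For $J=\{j:\beta_j'>\alpha_j'+2w\}$, Lemma 3.3 gives $\sum_J(\hat G_j(\beta_j')-\hat G_j(\alpha_j')-2E_j)\le0$. Each summand exceeds $2\sigma_jw-2E_j\ge0$, so $J$ is empty. Each model bracket has width at most $\mu/\min_j\sigma_j$. Hence $\beta_j-\alpha_j$ obeys the stated bound, and clipping does not increase distances. □

### B.3 Proofs for Section 5

**Proof of Lemma 5.1.** Assume $R>0$. For fixed $t$, the quantity $(\hat A(t)-A(a))/R$ is an average of $s$ independent $[0,1]$-valued variables with mean $(A(t)-A(a))/R$. By Hoeffding's inequality,
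$$\Pr\big[|\hat A(t)-A(t)|>R/k\big]\le2e^{-2s/k^2}\le\frac1{2km}.$$
Apply this at $k-1$ points where $A=A(a)+lR/k$, for $0<l<k$. The two functions agree at $a$ and $b$. Between consecutive points, monotonicity adds at most $R/k$ to the error. □

**Proof of Proposition 5.2.** Consider an iteration with current mass $R$. With probability at least $1/2$, all $m$ samples satisfy the bound of Lemma 5.1. Since $\sum_jE_j=3R/k$, Lemma 4.3 then gives a bracket of mass at most $14R/k$. As $\log(k/14)=\Omega(\log k)$, the expected number of iterations is of the order of the second factor in the statement.

Computing the weights and checking the result cost $O(N)$. Drawing the samples by binary search costs $O(ms\log N)$. The models have $O(ms)$ terms and mass $R$, so `Bisect` costs $O(ms\log(km))$. Since $m\le N$, these costs are bounded by the first factor. Step 4 ensures that the output is always a bracket. □

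**Proof of Theorem 5.3.** Use Proposition 5.2 with $\mu=\eta$ and $k=\max\{28,\lceil(n/d)^{1/6}\rceil\}$, and then Lemma 3.4. Since $\log^2n\le(n/d)^{2/3}$, each iteration costs $O(n)$. The expected number of iterations is
$$O\Big(1+\frac{\log n+\log(D/\epsilon)}{\log(2n/d)}\Big).$$
Finally, $\log n\le\log d+\log(2n/d)\le2\log d\cdot\log(2n/d)$. □

### B.4 Proofs for Section 6

**Proof of Lemma 6.1.** In each list of critical points we keep a *live* range. Its length has the form $2^l-1$, and it contains every point of the list that is interior to the block's interval. Initially all points are live.

In one round, each block with live points computes a median $t$ of the middle points of its nonempty ranges, weighted by their lengths. If $t$ is interior to its interval, the block is split at $t$. Each range is then updated once, according to the interval $[\ell',u']$ of its current block.

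- If its middle point is at most $\ell'$, it loses that point and all smaller ones.
- If its middle point is at least $u'$, it loses that point and all larger ones.

Whether or not a split occurred, each resulting block has $t\le\ell'$ or $t\ge u'$. Suppose $t\le\ell'$. The ranges with middle point at most $t$ held at least half of the parent's live points. Each of them is either absent from this block or at least halved. So the block retains at most $3/4$ of its parent's live points. The case $t\ge u'$ is symmetric.

There are $O(nL)$ live points initially. After $O(\log(dL))$ rounds, each block has at most $n/(d^2L^2)$ of them. There are fewer than $d$ blocks, and we mark the terms that still have a live point.

A round costs $O(n)$. Indeed, a new middle knot is obtained by multiplying the stored power of $\lambda$ by one of the precomputed numbers $\lambda^{\pm2^l}$, $l<H$. □

**Proof of Lemma 6.2.** A negligible term varies by at most $\eta'$. Hence $|A_j+X_j-G_j|\le(N_j+1)\eta'$ on the block's interval. Apply Lemma 4.3 to the trivial bracket of each block, and concatenate by Lemma 4.1. Since $\sum_j(N_j+1)\le3n$, the total mass is at most $2d\eta'+12n\eta'\le\eta$.

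Let $g$ be a regular term, and suppose the distance to $S$ runs over $[\rho',\lambda\rho']$ in its cell. Integrating the tameness inequality shows that $\phi''$ varies by a factor of at most $\lambda^M$ on the cell. The same is true of $g'=1/\phi''(\psi(\theta_i+\cdot))$.

The mean of $g'$ over the block's interval is at most $\lambda\rho'/h$. Therefore $g'\le\lambda^{M+1}\rho'/h$, and
$$|g''|=\frac{|\phi'''|}{\phi''}(g')^2\le\frac M{\rho'}\cdot\frac{\lambda^{M+1}\rho'}h\,g'=\frac\Lambda h\,g'.$$

The inequalities $\max g'\le\Lambda\min g'$ and $|g''|\le\Lambda g'/h$ also hold for the added linear term, and they are preserved by sums. Since $A_j'$ has mean $R_j/h$ and $R_j\ge\eta'$, we obtain (2).

Finally, each term of $A_j$ satisfies $g_e'/\Delta_e\ge1/(\Lambda h)$. So every sample has derivative at least $R_j/(\Lambda h)=\sigma_j$. □

**Proof of Lemma 6.3.** In both steps the $j$th model function has difference quotients at least $\sigma_j$, by Lemma 6.2 and because $X_j$ is nondecreasing. Also $2\mu/\min_j\sigma_j\le2\mu\Lambda h/\eta'$.

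For a sampling step, Lemma 5.1 gives the hypothesis of Lemma 4.3 with probability at least $1/2$. Part (iii), with $w=2\Lambda h/k=\Lambda^{-4}h/4$, bounds the width by $\Lambda^{-4}h/2+\Lambda^{-4}h/2$.

For a chord step, the interpolation error is at most $(\delta h)^2\max|A_j''|/8\le E_j$. Part (iii), with $w=\Lambda^3\delta^2h/8$, bounds the width by
$$\Lambda^3\delta^2h/4+\Lambda\delta^2h/2\le\Lambda^3\delta^2h.$$
Part (ii) bounds the mass by $\eta'\delta^2/2+\Lambda^2\delta^2\sum_jR_j/2$. It remains to note that $\sum_jR_j\le nD+d\eta'\le2nD$. □

**Proof of Theorem 6.4.**

*Correctness.* We have $\delta_0=\Lambda^{-4}$ and $\delta_{r+1}=\Lambda^3\delta_r^2$. By Lemma 6.3, every chord step receives a bracket of the required width. In the last step,
$$\Lambda^2\delta_{H-1}^2=\Lambda^{-4-2^H}\le\lambda^{1-L}\le\frac{\eta'}{2nD},$$
so the final mass is at most $\eta'$. Lemmas 6.2 and 3.4 then give an $\epsilon$-projection.

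*Common costs.* Step 1 costs $O(n\log(dL))$, and $H=O(\log L)$. We will show that step 2(a) and each chord step cost $O(n)$ when summed over all reduced instances. The total time is then $O(n\log(dL))$.

Building the chord models, computing sampling weights and checking brackets all take linear time. By (2), every model has mass $O(\Lambda nD)$. Every tolerance is at least $\eta'\Lambda^{-O(L)}$, and $n\le nD/\eta'\le\lambda^L$. Hence every model, with its $m$ variables, mass $R$ and tolerance $\mu$, satisfies
$$\log(2+mR/\mu)=O(L\log\lambda). \tag{4}$$

*The deterministic algorithm.* Take $\lambda=2$. Then $\Lambda=O(1)$ and $L=O(\log(nD/\epsilon))$. A constant number of rounds of midpoint splits carries out step 2(a), by Lemma 4.1.

If there are no exceptional terms, all chord models are affine with positive slopes. They are weighted least-squares isotonic regressions with common bounds. The pool adjacent violators algorithm, followed by clipping, solves these exactly in linear time (Best and Chakravarti, 1990). A solution $\gamma$ gives the bracket $(\gamma,\gamma)$.

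If there is an exceptional term, then $n/(dL^2)\ge1$, so $d\le n/L^2$. The models of one step then have $O(n/L^2)$ terms in total. By (4), `Bisect` handles them in $O(n/L)$ time. This proves the deterministic bound.

*The randomized algorithm.* Since $\log(nD/\epsilon)\le K\log n$, the deterministic algorithm already takes $O(n\log(dK))$ time when $dK\ge\log n$. Assume that $dK<\log n$, and take
$$\lambda=\lceil n^{1/(40(M+1))}\rceil.$$
Then $L=O(K)$, and $k=8\Lambda^5$ satisfies $\max(28,\lambda)\le k=O(n^{1/8})$.

Carry out step 2(a) by sampling steps. Each reduced instance needs at most two trials in expectation. One trial for every instance draws its samples in $O(dk^2\log^2n)=O(n)$ time.

Handle all models by `SampleAndSplit` with this same $k$. The models of one step have $O(n/L^2+dk^2\log n)$ terms in total. By Proposition 5.2 and (4), their expected cost is
$$O\big(L\,(n/L^2+d\,n^{1/4}\log^2n)\big)=O(n),$$
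because $dL=O(\log n)$. The bound for each instance holds conditionally on all earlier random choices, so repeated trials change only the constant. The total expected time is $O(n\log(dL))=O(n\log d+n\log K)$. □

### B.5 Proofs for Section 7

Notation in this subsection is local. Put $p=\lfloor d/2\rfloor$ and $r=2\lfloor n/d\rfloor$. Then $n/3\le pr\le n$, with $pr<n$ when $d$ is odd.

The vector $c$ has $p$ groups of $r$ entries. In group $k$, half of the entries equal $2k-1$ and half equal $2k$. The remaining entries equal $0$ if $d$ is odd and $1$ if $d$ is even. Thus $c$ has $d$ distinct entries, and $D=d-1$.

**Proof of Theorem 7.1(a) and (b).** We hide a sequence of nested bumps in each group. An algorithm must discover the sign of every bump.

*The instances.* For $k\le p$ and $i\le r$, put $\xi_{k,i}=2k-1+(i-\frac12)/r$ and $z_{k,i}=\xi_{k,i}+2kn$. On the remaining coordinates let $z$ agree with $c$. The *windows* $[\xi_{k,i}-h_1,\xi_{k,i}+h_1]$, with $h_1=1/(4r)$, are disjoint and contain no entry of $z$.

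Fix a $C^\infty$ function $\chi$ that vanishes outside $[-1,1]$, equals $1$ on $[-\frac12,\frac12]$ and has integral zero. Fix $0<\kappa\le1/8$ with $\kappa\|\chi'\|_\infty\le1/2$ and $\kappa\|\chi''\|_\infty\le1/4$. Define
$$\rho_l=\begin{cases}\kappa h_l&\text{for (a)},\\ \kappa h_l^2/n&\text{for (b)},\end{cases}\qquad h_{l+1}=\frac{\rho_l}{4r}.$$
In both cases $\rho_l\le h_l/8$ and $\rho_{l+1}\le\rho_l/(32r)$.

Let $T$ be the largest integer with $h_{T+1}\ge\epsilon$. In case (a) we have $h_l\ge(2n/d)^{-O(l)}$, and in case (b) we have $h_l\ge n^{-O(2^l)}$. Also $1/\epsilon\ge(D/\epsilon)^{1/2}\ge n^{C/2}$ for $C\ge2$. For large enough $C$ it follows that $T\ge2$, and that
$$T=\Omega\Big(\frac{\log(D/\epsilon)}{\log(2n/d)}\Big)\ \text{ in (a)},\qquad T=\Omega(\log K)\ \text{ in (b)}.$$
It remains to prove a lower bound of $\Omega(nT)$ queries.

For each group $k$ and level $l\le T$, choose a position $i_{k,l}\le r$ and a sign $s_{k,l}=\pm1$. Put $\omega_{k,l}=-\sum_{l'<l}s_{k,l'}\rho_{l'}/r$ and
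$$\Psi(t)=t+\sum_{k,l}s_{k,l}\,\rho_l\,\chi\Big(\frac{t-\xi_{k,i_{k,l}}-\omega_{k,l}}{h_l}\Big).$$
By the *support* of bump $(k,l)$ we mean the closed interval of radius $h_l$ about its center.

We have $|\omega_{k,l+1}-\omega_{k,l}|+h_{l+1}<h_l/2$. So each support lies in a window, and deeper bumps in that window lie in the flat part of earlier ones. At any point, at most one bump has a nonzero first or second derivative. Hence $1/2\le\Psi'\le3/2$, and $\Psi$ maps each window onto itself.

Define $\phi$ by $\phi^*(t)=\int_0^t\Psi$. Then $\phi'=\Psi^{-1}$ and $1/2\le\phi''\le2$. In case (b), $|\Psi''|\le1/(4n)$, so
$$|\phi'''|/\phi''=|\Psi''|/(\Psi')^2\le1/n\le1/D.$$
This gives the required tameness.

*The projections.* Define
$$F_{k,i,l}=\xi_{k,i}+\sum_{l'<l}s_{k,l'}\rho_{l'}\big(\mathbf 1[i_{k,l'}=i]-1/r\big).$$
Let $x_{k,i}=F_{k,i,T+1}=\Psi(\xi_{k,i}+\omega_{k,T+1})$, and let $x$ agree with $c$ elsewhere. On group $k$, the entries of $x$ lie in $[2k-1,2k]$ and have the same sum as those of $c$. They therefore lie in that group's permutahedron, and $x\in\mathcal{PH}(c)$.

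The gradient $y=\nabla f(x)$ equals $\omega_{k,T+1}-2kn$ on group $k$ and zero elsewhere. It is constant on groups and ordered oppositely to $c$. Hence $\langle y,x\rangle=\langle y,c\rangle=\min_{x'\in\mathcal{PH}(c)}\langle y,x'\rangle$, and $x=x^*$.

*Separation.* Fix the positions, and take two sign sequences for group $k$ that first differ at a level $l_0<l$. Their values of $\omega_{k,l}$ differ by at least
$$\frac{2\rho_{l_0}}r-2\sum_{l'>l_0}\rho_{l'}\ge\frac{\rho_{l_0}}r\ge4h_l. \tag{5}$$
The same bound holds for their values of $F_{k,i,l}$. So, given the positions at levels before $l$, knowing either quantity to within $h_l$ determines the signs at those levels. Note also that if $i=i_{k,l}$, then $\Psi$ maps the support of bump $(k,l)$ onto the interval of radius $h_l$ about $F_{k,i,l}$.

*Counting.* Consider a deterministic algorithm that makes at most $Q$ queries. The *location* of a query to $\phi^*$ at $t$ is $t$. The location of a query to $\phi$ at $x$ is $\Psi^{-1}(x)$.

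Initially all $P=pT$ bumps are hidden. If a location lies in the support of a hidden bump, the deepest such bump is *hit*. That bump and all earlier levels of its group then cease to be hidden. After this update, the answer to the query can be computed from the bumps that are no longer hidden. Indeed, the other bumps vanish near the location and have integral zero.

Encode an instance that the algorithm solves with $j$ hits by four items:

1. the set of times at which hits occur;
2. the set of bumps that are hit;
3. the signs of those bumps;
4. the positions of all other bumps.

The instance can be recovered from its encoding by simulating the algorithm. At a hit, the window containing the query's argument identifies the group and the position. The level is the next recorded hit level in that group. By (5), the argument then determines the signs of all skipped levels. Thus every answer can be computed. At the end all positions are known, and by (5) the output determines the remaining signs, since $\epsilon\le h_{T+1}$.

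There are $(2r)^P$ instances. The fraction solved is therefore at most
$$(2r)^{-P}\sum_j\binom Qj\binom Pj2^jr^{P-j}\le2^{-P}\sum_j\frac{(2QP/r)^j}{(j!)^2}\le2^{-P}e^{2\sqrt{2QP/r}}.$$
For $Q\le rP/200$ this is at most $(e^{1/5}/2)^P<1/2$, because $P\ge2$.

Now suppose a randomized algorithm succeeds with probability at least $2/3$ and makes at most $rP/1200$ expected queries on every instance. By Markov's inequality, it succeeds within $rP/200$ queries with probability at least $1/2$. Fixing its random choices contradicts the count above. Since $rP\ge nT/3$, the proof is complete. □

**Proof of Theorem 7.1(c).** We use the theorem of Ben-Or (1983): an algebraic computation tree that decides a subset of $\mathbb R^n$ with $V'$ connected components has depth $\Omega(\log V')-O(n)$.

The polytope has
$$V\ge\frac{(pr)!}{((r/2)!)^{2p}}\ge(2p/e)^{pr}$$
vertices, and distinct vertices are at distance at least $\sqrt2$. For a vertex $v$, the Euclidean projection of $2v$ is $v$.

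Suppose a Las Vegas algorithm has expected time at most $t$ on all inputs. By averaging, we can fix its random choices so that it halts within $2t$ steps on at least $V/2$ of the inputs $2v$. Let $Z$ be the set of $z$ on which it halts within $2t$ steps, with an output $\hat x$ such that
$$\|z/2-\hat x\|_2^2\le\epsilon^2\qquad\text{and}\qquad\|z/2\|_2^2=\|c\|_2^2.$$
The set $Z$ contains those $V/2$ inputs and is decided by a tree of depth $O(t+n)$.

For $z\in Z$, the projection $x^*$ is within $2\epsilon$ of $z/2$. Write $x^*=\sum_v\pi_vv$ as a convex combination of vertices. Then
$$\sum_v\pi_v\|v-x^*\|_2^2=\|c\|_2^2-\|x^*\|_2^2\le4\epsilon\|c\|_2\le4n^{5/2-C}.$$
For large enough $C$, the point $z/2$ is therefore within $1/2$ of a vertex. So $Z$ has at least $V/2$ components, and $t+n=\Omega(n\log d)$. Writing the output requires $t\ge n$, which gives the claim. □
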